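# Short Proofs for Auctions with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Huang, and Psomas (2016) bounded the number of samples needed to learn a nearly optimal auction when bidders are told apart only by an observed signal. Their bound rests on the strong revenue monotonicity theorem: under a matroid constraint, Myerson's auction for a product distribution earns at least as much on every product distribution that dominates it. We prove this theorem in full from one deterministic inequality, with no amortization and no matching between sets of winners.

We then derive the sample complexity bound without discretizing values, estimating the optimal revenue, or counting auctions. The shorter argument also improves the bound for $n$ bidders by a factor of at least $n/\epsilon$.

## 1 Introduction

Myerson's auction [13] maximizes expected revenue when the value distributions are known. A seller who learns them from data may deliberately underestimate them, and hope to earn at least what the underestimate predicts. This is not obviously safe, since raising one bid can lower the revenue of Myerson's auction. Devanur, Huang, and Psomas [6] proved that it is safe in expectation whenever the feasible sets of winners form a matroid. The property is known as *strong revenue monotonicity*.

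**Side Information.** The theorem was developed for the *signals model*. Each bidder carries a public signal, and a larger signal means a stochastically larger value. A bidder's signal may never occur in the data, so the seller must learn from samples with smaller signals. Monotonicity is what makes those samples useful. We give simpler proofs of both the monotonicity theorem [6, Theorem 3.1] and the sample complexity theorem for this model [6, Theorem 7.5].

**Techniques.** The only earlier proof of monotonicity that we know is the corrected one in the fifth version of [6]. Later papers [4, 9, 10] quote the theorem. That proof constructs two amortized gain functions, one of them by cases on the order of two threshold quantiles. It also compares thresholds and numbers of winners at two profiles, and matches the winners by the bijective exchange theorem for matroids.

Our proof needs none of these steps. Let $W$ be the maximum virtual welfare, and let $e_i$ be bidder $i$'s payment minus her contribution to $W$. We show that for any profiles $\mathbf u\le\mathbf v$,

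$$\text{revenue at }\mathbf v\ \ge\ W(\mathbf u)+\sum_i e_i(u_i,\mathbf v_{-i}).$$

The inequality holds because $W+e_i$ is monotone in the $i$-th bid and $W$ is submodular. If $\mathbf u$ is drawn from the smaller distribution, the first term averages to its optimal revenue and the others average to zero.

For learning, we run Myerson's auction on a *shaded* empirical distribution that the true one dominates. Monotonicity reduces the analysis to comparing two optimal revenues, which we do by shifting thresholds in quantile space. This replaces the truncation lemma, discretization, revenue estimate, union bound over auctions, and product concentration inequality of [6].

### 1.1 Other Related Work

We keep two ideas of [6]: coupling distributions by quantiles, and learning from the nearest smaller signals. The fact that a winner pays at least the virtual value she displaces is used both there and by Arsenis, Drosis, and Kleinberg [1]. Our Lemma 4.2 is a form of the classical condition that bidders are substitutes [2, 3]. Related matroid properties underlie the study of VCG revenue in [7]. Chen, Huang, Majdi, and Yan [4] showed that strong monotonicity fails for every downward-closed set system that is not a matroid.

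Shaded empirical distributions come from Roughgarden and Schrijvers [14] and Guo, Huang, and Zhang [10]. The latter combined them with strong monotonicity to get the tight bound $\tilde\Theta(n\epsilon^{-3})$ for regular bidders without signals. We follow their outline, but avoid their comparison of optimal revenues through KL divergence or perturbed virtual values. Our threshold shift is a variant of the *top promotion* of Hartline and Taggart [11].

### 1.2 Future Directions

We do not revisit the lower bound of [6] for the signals model. It is logarithmic in the parameter $1/q(\epsilon)$ defined below, while the upper bound is linear. This gap remains.

## 2 Preliminaries

**Notations.** For a distribution $D$ on $[0,\infty)$ and a quantile $z\in(0,1]$, let

$$S_D(t)=\Pr_{v\sim D}[v\ge t],\qquad v_D(z)=\max\{t\ge 0: S_D(t)\ge z\},\qquad R_D(z)=z\,v_D(z),$$

and let $R_D(0)=0$. Then

$$v_D(z)\ge t\iff z\le S_D(t). \tag{1}$$

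In particular, $v_D(z)$ has distribution $D$ when $z$ is uniform. We write $D\succeq D'$ if $S_D\ge S_{D'}$, or equivalently $v_D\ge v_{D'}$. We call $D$ *regular* if $R_D$ is concave. Both notions apply to product distributions coordinate by coordinate.

### 2.1 Single Parameter Revenue Maximization

There are $n$ bidders with independent values. The feasible sets of winners form a matroid with rank function $r$, and all singletons are feasible. Selling one item is the case of rank one. All auctions are dominant strategy incentive compatible and individually rational. We write $\mathrm{Rev}(M,\mathbf D)$ for the expected revenue of $M$, and $\mathrm{Opt}(\mathbf D)$ for its supremum over $M$.

**Myerson's Optimal Auction.** Fix a product distribution $\widehat{\mathbf D}$. The virtual value formula for revenue presupposes that $R_{\widehat D_i}(z)\to0$ as $z\to0$, here as in [6, Lemma 4.1]. A finite mean suffices.

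Let $\bar R_i$ be the least concave majorant of $R_{\widehat D_i}$. The *ironed virtual value* $\phi_i(b)$ of a bid $b$ is the right derivative of $\bar R_i$ at $\Pr_{v\sim\widehat D_i}[v>b]$. It is $-\infty$ if that probability is $1$. Define

$$W(\mathbf b)=\max_{T\text{ feasible}}\ \sum_{i\in T}\phi_i(b_i).$$

Myerson's auction $\widehat M$ serves a maximizing set, breaking ties by any rule that depends only on the virtual values. Let $x_i(\mathbf b)\in\{0,1\}$ indicate whether $i$ wins. It is non-decreasing in $b_i$. A winner's payment $p_i(\mathbf b)$ is the infimum of her winning bids. For a loser, both $p_i$ and $\phi_ix_i$ are zero. This definition covers the conventions of [6], which rounds bids outside the support down and breaks ties lexicographically.

We use the following standard facts of Myerson's theory [13]. See [8, 12] for distributions without densities.

- **(M1)** $\phi_i$ is non-decreasing, $\phi_i(b)\le b$, and $\int_0^z\phi_i(v_{\widehat D_i}(y))\,dy=\bar R_i(z)$.
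- **(M2)** For every fixed $\mathbf b_{-i}$, if $b_i\sim\widehat D_i$ then $\mathbb E[p_i(\mathbf b)]=\mathbb E[\phi_i(b_i)x_i(\mathbf b)]<\infty$.
- **(M3)** $\mathrm{Rev}(\widehat M,\widehat{\mathbf D})=\mathrm{Opt}(\widehat{\mathbf D})=\mathbb E_{\mathbf b\sim\widehat{\mathbf D}}[W(\mathbf b)]$.

These facts do not require bids to lie in the support. In (M2), any $\mathbf b_{-i}$ leaves bidder $i$ facing a fixed non-negative cutoff on $\phi_i$, so this is the one-bidder identity. For $\phi_i(b)\le b$, let $z_0=\Pr[v>b]$. The function $R_{\widehat D_i}(z)-bz$ vanishes at $0$ and is non-positive for $z>z_0$. Hence the concave function $\bar R_i(z)-bz$ has a maximizer in $[0,z_0]$, and its right derivative at $z_0$ is at most $0$.

**Remark 2.1.** Deterministic auctions approach $\mathrm{Opt}(\mathbf D)$ for every product distribution $\mathbf D$, however heavy its tails. Let $\mathbf D^h$ be $\mathbf D$ with values capped at $h$. Myerson's auction for $\mathbf D^h$ is deterministic and earns $\mathrm{Opt}(\mathbf D^h)$ on $\mathbf D$. Any auction, normalized to have non-negative payments, earns at most this much from the profiles in $[0,h]^n$. Now let $h\to\infty$.

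### 2.2 Myerson Model

In the model of Cole and Roughgarden [5], the seller chooses an auction after seeing independent samples from an unknown product distribution $\mathbf D$. The sample complexity is the number of samples needed for an expected revenue of $(1-\epsilon)\mathrm{Opt}(\mathbf D)$.

### 2.3 Signals Model

A signal $\sigma\in[0,1]$ has cdf $F$. Given $\sigma$, the value has distribution $D^\sigma$, where $D^\sigma\succeq D^{\sigma'}$ whenever $\sigma\ge\sigma'$. The seller sees $m$ independent value-signal pairs and the signals of $n$ fresh bidders, and then chooses an auction. Let

$$\mathrm{Opt}_\rho=\mathbb E_{\sigma_1,\dots,\sigma_n}\Big[\mathbf 1\{F(\sigma_i)\le1-\rho\text{ for all }i\}\cdot\mathrm{Opt}(D^{\sigma_1}\times\dots\times D^{\sigma_n})\Big].$$

The benchmark is $\mathrm{Opt}_0$. Following [6], an instance has a *$q$-bounded tail* if $\mathrm{Opt}_{q(\epsilon)}\ge(1-\epsilon)\mathrm{Opt}_0$. It is *regular* if every $D^\sigma$ is regular.

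## 3 Main Results

All three theorems hold for every matroid. Throughout, $0<\epsilon\le1/2$.

### 3.1 Strong Revenue Monotonicity

**Theorem 3.1.** *Let $\widehat M$ be Myerson's optimal auction for a product distribution $\widehat{\mathbf D}$. Every product distribution $\mathbf D\succeq\widehat{\mathbf D}$ satisfies*

$$\mathrm{Rev}(\widehat M,\mathbf D)\ge\mathrm{Rev}(\widehat M,\widehat{\mathbf D})=\mathrm{Opt}(\widehat{\mathbf D}).$$

The distributions may be irregular or unbounded, and may have atoms.

### 3.2 Sample Complexity

**Theorem 3.2.** *For regular distributions in the Myerson model, $O(n\epsilon^{-3}\log\frac n{\epsilon\gamma})$ samples suffice to find an auction with revenue at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$, with probability at least $1-\gamma$.*

**Theorem 3.3.** *For regular instances of the signals model and any $\rho\in(0,1]$, $O(n\rho^{-1}\epsilon^{-3}\log\frac n\epsilon)$ samples suffice for an expected revenue of $(1-\epsilon)\mathrm{Opt}_\rho$. With a $q$-bounded tail, taking $\rho=q(\epsilon)$ gives at least $(1-2\epsilon)\mathrm{Opt}_0$.*

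The signals algorithms of [6] likewise guarantee a $1-O(\epsilon)$ fraction of the benchmark. Table 1 compares the bounds.

| Model | Bound in [6] | This paper |
|---|---|---|
| Myerson, $n$ bidders | $\tilde O(n\epsilon^{-4})$ | $O(n\epsilon^{-3}\log\frac n\epsilon)$ (see also [10]) |
| Signals, one bidder | $O(q(\epsilon)^{-1}\epsilon^{-3}\log\frac1{\epsilon q(\epsilon)})$ | $O(q(\epsilon)^{-1}\epsilon^{-3}\log\frac1\epsilon)$ |
| Signals, $n$ bidders | $O(n^2q(\epsilon)^{-1}\epsilon^{-4}\log^2\frac n\epsilon)$ | $O(n\,q(\epsilon)^{-1}\epsilon^{-3}\log\frac n\epsilon)$ |

*Table 1: Samples sufficient for a $1-O(\epsilon)$ approximation in expectation, for regular distributions.*

In the high-probability bounds of [6] for the Myerson model, $\log(1/\gamma)$ is not multiplied by $n$. Those bounds remain better for extremely small $\gamma$.

### 3.3 Organization of the Proofs

Sections 4, 5, and 6 prove Theorems 3.1, 3.2, and 3.3 respectively. Section 7 treats bounded supports. Beyond Section 2, we use only the matroid greedy algorithm and the Bernstein and Chernoff bounds for a binomial variable.

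## 4 Proof of Strong Revenue Monotonicity

Define the *excess payment* $e_i(\mathbf b)=p_i(\mathbf b)-\phi_i(b_i)x_i(\mathbf b)$. The revenue of $\widehat M$ at $\mathbf b$ is then $W(\mathbf b)+\sum_ie_i(\mathbf b)$.

**Lemma 4.1.** *The function $W(\mathbf b)+e_i(\mathbf b)$ is non-decreasing in $b_i$.*

*Proof.* This function is $i$'s payment plus the virtual welfare of the other winners. Fix $\mathbf b_{-i}$. Let $A$ and $B$ be the maxima of $\sum_{j\in T\setminus\{i\}}\phi_j(b_j)$ over feasible sets $T$ with $i\notin T$ and with $i\in T$, respectively. The function equals $A$ when $i$ loses and $t+B$ when she wins, where $t$ is her threshold price. Every winning bid satisfies

$$b_i+B\ge\phi_i(b_i)+B\ge A.$$

Taking the infimum over winning bids gives $t+B\ge A$. ∎

The next lemma is the only place where the matroid axioms are needed.

**Lemma 4.2.** *If $\mathbf u\le\mathbf v$, then $\sum_i\big(W(\mathbf v)-W(u_i,\mathbf v_{-i})\big)\le W(\mathbf v)-W(\mathbf u)$.*

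*Proof.* For every $t\ge0$, the greedy solution contains a basis of $\{i:\phi_i(b_i)>t\}$. Hence

$$W(\mathbf b)=\int_0^\infty r(\{i:\phi_i(b_i)>t\})\,dt.$$

Fix $t$, and let $U\subseteq V$ be these level sets for $\mathbf u$ and $\mathbf v$. It suffices to show that

$$\sum_{i\in V\setminus U}\big(r(V)-r(V\setminus\{i\})\big)\le r(V)-r(U).$$

Extend a basis of $U$ to a basis of $V$. Each summand is at most $1$, and it vanishes unless $i$ is one of the $r(V)-r(U)$ added elements. ∎

*Proof of Theorem 3.1.* For any $\mathbf u\le\mathbf v$,

$$
\begin{aligned}
\sum_ip_i(\mathbf v)&=W(\mathbf v)+\sum_ie_i(\mathbf v)\\
&\ge W(\mathbf v)-\sum_i\big(W(\mathbf v)-W(u_i,\mathbf v_{-i})\big)+\sum_ie_i(u_i,\mathbf v_{-i})&&\text{(Lemma 4.1)}\\
&\ge W(\mathbf u)+\sum_ie_i(u_i,\mathbf v_{-i}).&&\text{(Lemma 4.2)}
\end{aligned}
$$

Draw independent uniform quantiles $z_i$, and set $u_i=v_{\widehat D_i}(z_i)\le v_{D_i}(z_i)=v_i$. Since $u_i\sim\widehat D_i$ is independent of $\mathbf v_{-i}$, each $e_i(u_i,\mathbf v_{-i})$ has mean zero by (M2). It is integrable, as both of its terms are non-negative with conditional mean at most $\sup_zR_{\widehat D_i}(z)<\infty$. Taking expectations and using (M3),

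$$\mathrm{Rev}(\widehat M,\mathbf D)\ge\mathbb E[W(\mathbf u)]=\mathrm{Opt}(\widehat{\mathbf D}).\qquad∎$$

## 5 Auctions in the Myerson Model

> **Algorithm 1: Shaded Empirical Myerson**
>
> **Parameters:** $\eta\in(0,1/5]$ and $\delta\in(0,1)$.
>
> **Input:** $c$ sample values for each bidder.
>
> 1. Let $G_i(t)$ be the fraction of bidder $i$'s samples that are at least $t$.
> 2. Define $\widehat D_i$ by $S_{\widehat D_i}(t)=\max\{0,(1-\eta)G_i(t)-\eta\delta\}$ for $t>0$. The remaining mass is placed at $0$.
> 3. Output Myerson's auction $\widehat M$ for $\widehat{\mathbf D}$.

To serve both models, the analysis allows the samples to come from different distributions. Say that they are *sandwiched* between product distributions $\mathbf L$ and $\mathbf D$ if, for each $i$, bidder $i$'s samples are independent and each has a distribution $P$ with $L_i\preceq P\preceq D_i$. Different bidders may share samples.

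**Theorem 5.1.** *Suppose the samples are sandwiched between $\mathbf L$ and $\mathbf D$, and $\mathbf L$ is regular. Let $\delta=\eta/n$ and $c\ge12n\eta^{-3}\ln\frac{10n^2}{\eta^2\gamma}$. With probability at least $1-\gamma$,*

$$\mathrm{Rev}(\widehat M,\mathbf D)\ge(1-5\eta)\,\mathrm{Opt}(\mathbf L).$$

Theorem 3.2 is the case $\mathbf L=\mathbf D$ and $\eta=\epsilon/5$. We need two lemmas, which are proved in the subsections below. Put $\alpha=1-4\eta$.

**Lemma 5.2.** *Fix a bidder $i$. For sandwiched samples, with probability at least $1-\frac{10}{\eta\delta}e^{-c\eta^2\delta/12}$, we have $\widehat D_i\preceq D_i$ and*

$$v_{\widehat D_i}(\alpha z)\ge v_{L_i}(z)\quad\text{for all }z\in[\delta,1]. \tag{2}$$

**Lemma 5.3.** *If $\mathbf L$ is regular and (2) holds for all $i$, then $\mathrm{Opt}(\widehat{\mathbf D})\ge\alpha(1-\delta)^n\,\mathrm{Opt}(\mathbf L)$.*

*Proof of Theorem 5.1.* By a union bound, the conclusions of Lemma 5.2 hold for all bidders with probability at least $1-\gamma$. Theorem 3.1 and Lemma 5.3 then give

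$$\mathrm{Rev}(\widehat M,\mathbf D)\ge\mathrm{Opt}(\widehat{\mathbf D})\ge(1-4\eta)(1-\eta/n)^n\,\mathrm{Opt}(\mathbf L)\ge(1-5\eta)\,\mathrm{Opt}(\mathbf L).\qquad∎$$

### 5.1 Proof of Lemma 5.2

Drop the index $i$. Write the $j$-th sample as $v_{P_j}(z_j)$, where $L\preceq P_j\preceq D$ and the $z_j$ are independent and uniform. Let $H$ be the empirical cdf of the $z_j$. By (1),

$$H(S_L(t))\le G(t)\le H(S_D(t)).$$

For fixed $z$, Bernstein's inequality gives

$$\Pr[|H(z)-z|>a]\le2\exp\Big(-\frac{ca^2}{2z+2a/3}\Big).$$

With $a=\eta(z+\delta)/2$, this is at most $2e^{-c\eta^2\delta/12}$. Take a union bound over $z=1/N,2/N,\dots,1$, where $N=\lceil4/(\eta\delta)\rceil\le5/(\eta\delta)$. Since $H$ is monotone and $H(0)=0$, passing to points between the grid points adds an error of at most $1.5/N\le\eta\delta/2$. So, with the stated probability,

$$|H(z)-z|\le\eta(z+\delta)\quad\text{for all }z\in[0,1].$$

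On this event, $G(t)\le(1+\eta)S_D(t)+\eta\delta$, which gives $S_{\widehat D}(t)\le S_D(t)$. Next, let $z\ge\delta$ and $t=v_L(z)$. Then $G(t)\ge H(z)\ge(1-2\eta)z$, so

$$S_{\widehat D}(t)\ge(1-\eta)(1-2\eta)z-\eta z\ge\alpha z.$$

By (1), this is (2). ∎

### 5.2 Proof of Lemma 5.3

A *threshold rule* is a family of functions $\theta_i(\mathbf z_{-i})\in[0,1]$ such that $\{i:z_i<\theta_i(\mathbf z_{-i})\}$ is feasible for every $\mathbf z\in(0,1]^n$. For uniform $\mathbf z$, define

$$\mathrm{val}(\theta)=\sum_i\mathbb E\big[R_{L_i}(\theta_i(\mathbf z_{-i}))\big].$$

**From Auctions to Thresholds.** Take any deterministic auction $M$ and run it on the values $v_{L_j}(z_j)$. Let $\theta_i(\mathbf z_{-i})$ be the probability that $i$ wins given $\mathbf z_{-i}$. The allocation is monotone, so $i$ wins whenever $z_i<\theta_i$, and $\theta$ is a threshold rule. If $\theta_i>0$, her threshold price $t$ satisfies $S_{L_i}(t)\ge\theta_i$, so $t\le v_{L_i}(\theta_i)$. Therefore

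$$\mathrm{val}(\theta)\ge\mathrm{Rev}(M,\mathbf L). \tag{3}$$

**Removing Small Thresholds.** Call bidder $j$ *high* if $z_j\le\delta$. Otherwise, let $z'_j=(z_j-\delta)/(1-\delta)$. Define

$$\theta'_i(\mathbf z_{-i})=\begin{cases}0&\text{if some }j\ne i\text{ is high},\\ \delta+(1-\delta)\,\theta_i(\mathbf z'_{-i})&\text{otherwise.}\end{cases}$$

If nobody is high, $\theta'$ selects the set that $\theta$ selects at $\mathbf z'$. If somebody is high, it selects at most one bidder. So $\theta'$ is a threshold rule, with thresholds in $\{0\}\cup[\delta,1]$.

With probability $(1-\delta)^{n-1}$ no $j\ne i$ is high, and conditioned on this event $\mathbf z'_{-i}$ is uniform. Since $R_{L_i}$ is concave and $R_{L_i}(1)\ge0$, we have $R_{L_i}(\delta+(1-\delta)\theta_i)\ge(1-\delta)R_{L_i}(\theta_i)$. Hence

$$\mathrm{val}(\theta')\ge(1-\delta)^n\,\mathrm{val}(\theta). \tag{4}$$

**From Thresholds to Revenue.** The set $\{i:z_i<\alpha\theta'_i\}$ is feasible by downward closure. Its virtual welfare at the values $v_{\widehat D_i}(z_i)$ is therefore at most $W$. Using (M3), (M1), and (2) in turn,

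$$\mathrm{Opt}(\widehat{\mathbf D})\ge\sum_i\mathbb E\int_0^{\alpha\theta'_i}\phi_i\big(v_{\widehat D_i}(z)\big)\,dz\ge\sum_i\mathbb E\big[R_{\widehat D_i}(\alpha\theta'_i)\big]\ge\alpha\,\mathrm{val}(\theta'). \tag{5}$$

Combine (3)–(5) and take the supremum over $M$, using Remark 2.1. ∎

## 6 Signals Model

> **Algorithm 2: Learning from Smaller Signals**
>
> **Parameters:** $\eta=\epsilon/7$, $\delta=\eta/n$, and $c=\lceil12n\eta^{-3}\ln(10n^2\eta^{-3})\rceil$.
>
> 1. For each bidder $i$, select the $c$ samples with the largest signals not exceeding $\sigma_i$, breaking ties by index. If some bidder has fewer than $c$ such samples, sell nothing.
> 2. Run Algorithm 1 on the values of the selected samples.

*Proof of Theorem 3.3.* Let $m\ge2c/\rho$. Generate every signal as $\sigma(y)=\inf\{s:F(s)\ge y\}$ from an independent uniform *position* $y\in(0,1]$. For a vector of positions, write

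$$\mathbf D(\mathbf y)=D^{\sigma(y_1)}\times\dots\times D^{\sigma(y_n)}.$$

Fix the bidders' positions $\mathbf y\in(\rho,1]^n$. The number of samples with position in $[y_i-\rho,y_i]$ is binomial with mean $m\rho\ge2c$. By the Chernoff bound, it is less than $c$ with probability at most $e^{-c/4}\le\eta/n$. So, with probability at least $1-\eta$, every bidder $i$ receives $c$ samples whose signals all lie in $[\sigma(y_i-\rho),\sigma(y_i)]$.

Condition on any sample positions for which this happens. The selection does not depend on the values, so the selected values are sandwiched between $\mathbf D(\mathbf y-\rho\mathbf 1)$ and $\mathbf D(\mathbf y)$. Apply Theorem 5.1 with $\gamma=\eta$. Revenue is never negative, so the expected revenue given $\mathbf y$ is at least

$$(1-\eta)^2(1-5\eta)\,\mathrm{Opt}(\mathbf D(\mathbf y-\rho\mathbf 1))\ge(1-\epsilon)\,\mathrm{Opt}(\mathbf D(\mathbf y-\rho\mathbf 1)).$$

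Integrate over $(\rho,1]^n$ and translate by $\rho\mathbf 1$. The overall expected revenue is at least

$$(1-\epsilon)\int_{(0,1-\rho]^n}\mathrm{Opt}(\mathbf D(\mathbf y))\,d\mathbf y\ \ge\ (1-\epsilon)\,\mathrm{Opt}_\rho.$$

The last inequality holds because $F(\sigma(y))\ge y$, so $F(\sigma(y))\le1-\rho$ implies $y\le1-\rho$. ∎

## 7 Extensions

The same argument recovers the remaining upper bounds in [6, Table 1], up to logarithmic factors. These concern a single item in the Myerson model, and sharper bounds for them appear in [10].

**MHR Distributions.** These are regular, so Theorem 3.2 gives $\tilde O(n\epsilon^{-3})$.

**Bounded Supports.** Regularity was used only for (4). If values are at most $h$, obtain $\theta'$ instead by replacing every threshold below $\delta$ with $0$. This costs at most $n\delta h$, and (3) and (5) are unchanged. Thus $O(\eta^{-2}\delta^{-1}\log\frac n{\eta\delta\gamma})$ samples give, with probability at least $1-\gamma$,

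$$\mathrm{Rev}(\widehat M,\mathbf D)\ge(1-4\eta)\,\mathrm{Opt}(\mathbf D)-n\delta h.$$

- For values in $[1,h]$, take $\eta=\epsilon/5$ and $\delta=\eta/(nh)$. Since $\mathrm{Opt}(\mathbf D)\ge1$, this gives a $1-\epsilon$ approximation from $\tilde O(nh\epsilon^{-3})$ samples.
- For values in $[0,h]$ with $h\ge\epsilon$, take $\eta=\epsilon/(5h)$ and $\delta=\eta/n$. Since $\mathrm{Opt}(\mathbf D)\le h$, this gives additive error $\epsilon$ from $\tilde O(nh^3\epsilon^{-3})$ samples.

## References

[1] M. Arsenis, O. Drosis, and R. Kleinberg. Revenue monotonicity under misspecified bidders. arXiv:2007.10602, 2020.

[2] L. Ausubel and P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1, 2002.

[3] S. Bikhchandani and J. Ostroy. The package assignment model. *Journal of Economic Theory* 107, 2002.

[4] Z. Chen, Z. Huang, D. Majdi, and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062, 2022.

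[5] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

[6] N. R. Devanur, Z. Huang, and A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016. Numbering follows arXiv:1511.02296v5.

[7] S. Dughmi, T. Roughgarden, and M. Sundararajan. Revenue submodularity. *EC*, 2009.

[8] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

[9] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

[10] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

[11] J. Hartline and S. Taggart. Sample complexity for non-truthful mechanisms. *EC*, 2019. arXiv:1608.01875.

[12] P. K. Monteiro and B. F. Svaiter. Optimal auction with a general distribution: Virtual valuation without densities. *Journal of Mathematical Economics* 46, 2010.

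[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[14] T. Roughgarden and O. Schrijvers. Ironing in the dark. *EC*, 2016.
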